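\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=2.6cm,right=2.6cm,top=2.7cm,bottom=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title[A short proof of the cost of fast controls for KdV]{A short proof of the optimal bounds for the cost of fast controls of a KdV system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For non-critical lengths, the cost of right Neumann null controls of the linearized KdV system grows like $e^{c/T^{1/2}}$ as the time $T$ goes to $0$, and the same holds locally for the nonlinear system. We give a short proof of this theorem of H.-M.~Nguyen, with no auxiliary control system, no eigenfunction expansion and no moment problem. The upper bound is deduced from Rosier's exponential decay by Hadamard's three circles theorem. The lower bound is deduced from Taylor's formula. It holds for every length and every fixed nonzero initial datum of the linearized system, in small time and with constants depending on the datum.
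\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $L>0$ and $T>0$. This paper is concerned with the linearized Korteweg--de Vries (KdV) system
\be\label{sys-L}
\left\{\begin{array}{cl}
y_t+y_x+y_{xxx}=0 & \mbox{in } (0,T)\times(0,L),\\[4pt]
y(\cdot,0)=y(\cdot,L)=0,\quad y_x(\cdot,L)=u & \mbox{in } (0,T),\\[4pt]
y(0,\cdot)=y_0 & \mbox{in } (0,L),
\end{array}\right.
\ee
and with its nonlinear counterpart, for which all functions are real-valued,
\be\label{sys-NL}
\left\{\begin{array}{cl}
y_t+y_x+y_{xxx}+yy_x=0 & \mbox{in } (0,T)\times(0,L),\\[4pt]
y(\cdot,0)=y(\cdot,L)=0,\quad y_x(\cdot,L)=u & \mbox{in } (0,T),\\[4pt]
y(0,\cdot)=y_0 & \mbox{in } (0,L).
\end{array}\right.
\ee
We write $\|\cdot\|$ for the norm of $L^2(0,L)$. Solutions are taken in
$$
X_T=C([0,T];L^2(0,L))\cap L^2((0,T);H^1_0(0,L)),
$$
with the sum of the two norms. A function $u\in L^2(0,T)$ is called a \emph{null control} for $y_0$ if the corresponding solution satisfies $y(T,\cdot)=0$.

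Rosier \cite{Rosier} showed that \eqref{sys-L} is exactly controllable in any time when $L$ is outside the set of critical lengths
$$
\cN=\Big\{2\pi\sqrt{(k^2+kl+l^2)/3};\ k,l \mbox{ positive integers}\Big\}.
$$
His argument is by compactness and gives no bound on the controls as $T\to0$. Krieger and Xiang \cite{KX} obtained a computable bound for large $T$. The behavior for small $T$ was determined by Nguyen \cite{Nguyen}, and the upper bound for \eqref{sys-L} was obtained independently by Niu and Xiang \cite[Theorem 1.9]{NX}. Our purpose is to give a simpler proof of the two theorems of \cite{Nguyen}, in the following slightly stronger form.

\begin{theorem}\label{thm-L}
Let $L>0$. The following holds for the linearized system \eqref{sys-L}.
\begin{itemize}
\item[a)] Assume that $L\notin\cN$. There are $c_1,C_1>0$ depending only on $L$ such that, for every $T>0$, every $y_0\in L^2(0,L)$ has a null control $u$ with
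$$
\|u\|_{L^2(0,T)}\le C_1e^{c_1/T^{1/2}}\|y_0\|.
$$
\item[b)] Let $\varphi\in L^2(0,L)$ with $\|\varphi\|=1$. There are $c_2,C_2,T_*>0$ depending only on $L$ and $\varphi$ such that, for $0<T<T_*$ and $\eps>0$, every null control $u$ for $y_0=\eps\varphi$ satisfies
$$
\|u\|_{L^2(0,T)}\ge C_2e^{c_2/T^{1/2}}\|y_0\|.
$$
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm-NL}
Let $L>0$. The following holds for the nonlinear system \eqref{sys-NL}.
\begin{itemize}
\item[a)] Assume that $L\notin\cN$ and let $T_0>0$. There are $c_1,C_1>0$ depending only on $L$ and $T_0$ and, for $0<T<T_0$, there is $\eps_0(T)>0$, such that every $y_0\in L^2(0,L)$ with $\|y_0\|\le\eps_0(T)$ has a null control $u$ with
$$
\|u\|_{L^2(0,T)}\le C_1e^{c_1/T^{1/2}}\|y_0\|.
$$
\item[b)] Let $\varphi\in L^2(0,L)$ be real with $\|\varphi\|=1$. There are $c_2,C_2,T_*>0$ depending only on $L$ and $\varphi$ and, for $0<T<T_*$, there is $\eps_1(T)>0$, such that, for $0<\eps<\eps_1(T)$, every null control $u$ for $y_0=\eps\varphi$ with $\|u\|_{L^2(0,T)}\le\eps_1(T)$ satisfies
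$$
\|u\|_{L^2(0,T)}\ge C_2e^{c_2/T^{1/2}}\|y_0\|.
$$
\end{itemize}
\end{theorem}

In \cite{Nguyen}, the lower bounds are stated for $L\notin\cN$ and for one datum in $H^1_0(0,L)$, with constants depending only on $L$. These statements follow by taking $\varphi(x)=\sqrt{2/L}\,\sin(\pi x/L)$.\footnote{Theorem 1.2 b) of \cite{Nguyen} is printed with a reference to the linearized system, while its proof concerns the nonlinear one. Both readings are covered here.}

We now compare the methods. The generator of \eqref{sys-L} is not skew-adjoint, and both known proofs go through a second system, controlled by $y_x(\cdot,L)-y_x(\cdot,0)$, whose generator is. They use asymptotics for its eigenvalues and eigenfunctions, and build biorthogonal families for the moment method of Fattorini and Russell \cite{FR}; the cost for that second system was studied by Lissy \cite{Lissy}. The control must then be carried back to \eqref{sys-L}. This is done in \cite{Nguyen} by a further estimate on the trace of the controlled solution, and in \cite{NX} by an infinite iteration. The lower bound in \cite{Nguyen} is also transferred from the second system, where it is obtained by complex analysis.

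We work on \eqref{sys-L} alone. Let $y$ be the solution with $u=0$, and let $F$ be the Laplace transform of $a=y_x(\cdot,0)$. Since all the energy eventually leaves through the boundary,
$$
\|y_0\|^2=\int_0^\infty|a(t)|^2\,dt=\frac1{2\pi}\int_\mR|F(i\tau)|^2\,d\tau .
$$
Suppose that $a$ is very small on $(0,T)$. Then $F$ is of size $e^{-RT}$ in the half-plane $\operatorname{Re}s\ge R$. But $F$ is a quotient of entire functions of order at most $1/3$, so the three circles theorem carries this smallness to the segment $[-iR,iR]$, with a loss $e^{CR^{1/3}}$. By the smoothing effect, after a time less than $T/2$ the frequencies $|\tau|>R$ carry a fraction at most $CR^{-2/3}/T$ of the energy. Both errors are small when $R$ is a large multiple of $T^{-3/2}$, and the loss is then $e^{c/T^{1/2}}$. For the lower bound, we test the solution against a cut-off function and write Taylor's formula in time, at an order comparable to $T^{-1/2}$.

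Several ingredients have a history. Quotients of entire functions appear for this system in \cite{Rosier} and, with respect to the time frequency, in \cite{CKN}. The comparison of norms on $(0,T)$ and on $(0,\infty)$ is classical for sums of exponentials \cite{Schwartz,FR}; Koike and Laheurte \cite{KL} recently made such a comparison through Laplace transforms for a transport-diffusion equation. The splitting into low and high frequencies is in the spirit of \cite{LR,Miller}, and the smoothing effect is also used in \cite{KX,Nguyen,NX}. Loyola \cite{Loyola} uses the energy identity to bound the cost in the vanishing dispersion limit, with the opposite sign of the transport term. Lower bounds by localization away from the control are found in \cite{Miller}, and the cut-off functions we use are the standard repeated convolutions, see \cite[Sections 1.3 and 1.4]{Hormander}.

Section \ref{sect-Pre} lists the facts on the KdV equation that we take from the literature, all of which are in \cite{Rosier,CC}. Theorem \ref{thm-L} is proved in Section \ref{sect-L} and Theorem \ref{thm-NL} in Section \ref{sect-NL}.

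\section{Preliminaries}\label{sect-Pre}

Set $P=\partial_x^3+\partial_x$, and let $A=-P$ on the domain
$$
\cD(A)=\big\{f\in H^3(0,L);\ f(0)=f(L)=f'(L)=0\big\}.
$$
The first lemma is the linear theory of \cite[Section 3 and Proposition 4.1]{Rosier}.

\begin{lemma}\label{lem-WP}
Let $L>0$ and $0<T\le T_0$. Let $y_0\in L^2(0,L)$, $u\in L^2(0,T)$, and $h\in L^1((0,T);L^2(0,L))$. The equation $y_t+Py=h$, with the initial and boundary conditions of \eqref{sys-L}, has a unique solution $y\in X_T$, and
\be\label{WP}
\|y\|_{X_T}\le C\big(\|y_0\|+\|u\|_{L^2(0,T)}+\|h\|_{L^1((0,T);L^2(0,L))}\big),
\ee
with $C$ depending only on $L$ and $T_0$. For $u=0$ and $h=0$, one has $y(t,\cdot)=S(t)y_0$, where $S$ is the contraction semigroup generated by $A$. The trace
$$
a_f(t)=\partial_x\big(S(t)f\big)(0),
$$
defined for $f\in\cD(A)$, extends to a bounded map $f\mapsto a_f$ from $L^2(0,L)$ to $L^2(0,\infty)$, and
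\be\label{energy}
\|S(t)f\|^2+\|a_f\|_{L^2(0,t)}^2=\|f\|^2\quad\mbox{for } t\ge0 .
\ee
\end{lemma}

The uniformity in $T\le T_0$ is seen by extending $u$ and $h$ by zero. The assumption $L\notin\cN$ enters only through the next result, which is \cite[Proposition 3.3]{Rosier} at the single time $T=1$.

\begin{lemma}\label{lem-Rosier}
If $L\notin\cN$, there is $C>0$ such that $\|f\|\le C\|a_f\|_{L^2(0,1)}$ for all $f\in L^2(0,L)$.
\end{lemma}

Let $L\notin\cN$. By Lemma \ref{lem-Rosier} and \eqref{energy}, $S(1)$ has norm less than $1$, so $S(t)$ decays exponentially. We record three consequences. First, since $a_f(t+\cdot)=a_{S(t)f}$, one has $\|a_f\|_{L^1(0,\infty)}\le\sum_{k\ge0}\|S(k)f\|\le C\|f\|$, and we can define
$$
F_f(s)=\int_0^\infty e^{-st}a_f(t)\,dt\quad\mbox{for }\operatorname{Re}s\ge0 .
$$
Second, by \eqref{energy} and Plancherel's theorem,
\be\label{Plancherel}
\|f\|^2=\|a_f\|_{L^2(0,\infty)}^2=\frac1{2\pi}\int_\mR|F_f(i\tau)|^2\,d\tau .
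\ee
Third, since $w=\int_0^\infty e^{-i\tau t}S(t)(i\tau-A)w\,dt$,
\be\label{resolvent}
\|w\|\le C\|(i\tau-A)w\|\quad\mbox{for } w\in\cD(A),\ \tau\in\mR .
\ee

We turn to the nonlinear term. Since $\|f\|_{L^\infty}\le\sqrt L\|f'\|$ on $H^1_0(0,L)$, we have, for $z,w\in X_T$,
\be\label{bilinear}
\|zz_x-ww_x\|_{L^1((0,T);L^2(0,L))}\le\sqrt L\,\big(\|z_x\|_{L^2}+\|w_x\|_{L^2}\big)\|z-w\|_{X_T},
\ee
where $L^2$ stands for $L^2((0,T)\times(0,L))$. Estimates \eqref{WP} and \eqref{bilinear} give the following standard result, by the contraction principle for existence and on successive short time intervals for uniqueness; see \cite[Appendix A]{CC}.

\begin{lemma}\label{lem-NL}
Let $L>0$ and $0<T\le T_0$. System \eqref{sys-NL} has at most one solution in $X_T$. There are $\eta,C>0$ depending only on $L$ and $T_0$ such that, if $\|y_0\|+\|u\|_{L^2(0,T)}\le\eta$, the solution exists and $\|y\|_{X_T}\le C\big(\|y_0\|+\|u\|_{L^2(0,T)}\big)$.
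\end{lemma}

\section{Fast controls for the linearized system - Proof of Theorem \ref{thm-L}}\label{sect-L}

\subsection{An observability inequality}

In this subsection, $L\notin\cN$, and $C$ denotes positive constants depending only on $L$. We first write $F_f$ as a quotient.

\begin{lemma}\label{lem-quotient}
There are an entire function $D$ and, for each $f\in L^2(0,L)$, an entire function $N_f$, such that $DF_f=N_f$ for $\operatorname{Re}s\ge0$,
\be\label{growth}
|D(s)|\le Ce^{C|s|^{1/3}}\quad\mbox{and}\quad|N_f(s)|\le Ce^{C|s|^{1/3}}\|f\|\quad\mbox{for } s\in\mC,
\ee
and
\be\label{D-below}
1\le C(1+|\tau|)^2|D(i\tau)|\quad\mbox{for }\tau\in\mR .
\ee
\end{lemma}

\begin{proof}
For $s\in\mC$, let $K_s$ be the solution of the Cauchy problem
$$
PK_s=sK_s,\qquad K_s(0)=K_s'(0)=0,\quad K_s''(0)=1 .
$$
Both $K_s$ and $K_s'$ are entire in $s$. With $r=1+|s|^{1/3}$, the vector $V=(r^2K_s,rK_s',K_s'')$ satisfies $|V'|\le2r|V|$ in the maximum norm. Hence $|K_s|$ and $|K_s'|$ are at most $e^{2rL}$ on $[0,L]$. Set
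$$
D(s)=K_s(L),\qquad\psi_s=K_s(L)K_s'-K_s'(L)K_s,\qquad N_f(s)=\int_0^Lf\psi_s\,dx .
$$
Then \eqref{growth} holds. Moreover, $P\psi_s=s\psi_s$, $\psi_s(0)=\psi_s(L)=0$, and $\psi_s'(0)=D(s)$. Integration by parts therefore gives
\be\label{Green}
N_{Ag}(s)=sN_g(s)-D(s)g'(0)\quad\mbox{for } g\in\cD(A).
\ee
For $f\in\cD(A)$ and $g=S(t)f$, this reads
$$
\frac d{dt}\Big(e^{-st}N_{S(t)f}(s)\Big)=-D(s)e^{-st}a_f(t).
$$
Integrating over $(0,\infty)$, we get $N_f=DF_f$ for $\operatorname{Re}s\ge0$. This extends to $f\in L^2(0,L)$ by density.

To prove \eqref{D-below}, let $\theta(x)=(1-x/L)^3$ and $w(x)=K_{i\tau}(L-x)-D(i\tau)\theta(x)$. Then
$$
w\in\cD(A),\qquad w''(L)=1,\qquad(i\tau-A)w=-D(i\tau)(i\tau\theta+P\theta).
$$
By \eqref{resolvent}, $\|w\|\le C(1+|\tau|)|D(i\tau)|$. The equation for $w$ then yields
$$
1=|w''(L)|\le C\|w\|_{H^3(0,L)}\le C\big(\|w\|+\|Aw\|\big)\le C(1+|\tau|)^2|D(i\tau)|.\qedhere
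$$
\end{proof}

The next lemma, on low frequencies, is the main point of the proof.

\begin{lemma}\label{lem-low}
For $R\ge1$, $T>0$, and $g\in L^2(0,L)$ with $\|g\|\le1$, we have
$$
\int_{|\tau|\le R}|F_g(i\tau)|^2\,d\tau\le Ce^{CR^{1/3}}\big(\|a_g\|_{L^2(0,T)}+e^{-RT}\big).
$$
\end{lemma}

\begin{proof}
Set $\delta=\|a_g\|_{L^2(0,T)}+e^{-RT}$. We have $\|a_g\|_{L^2(0,\infty)}\le1$, so the Cauchy--Schwarz inequality on $(0,T)$ and on $(T,\infty)$ gives $|F_g(s)|\le\delta$ for $\operatorname{Re}s\ge R$. Let $M(r)$ be the maximum of $|N_g|$ on the disc $|s-2R|\le r$. For $r=R$, this disc lies in the half-plane $\operatorname{Re}s\ge R$, where $N_g=DF_g$. Thus, by \eqref{growth},
$$
M(R)\le Ce^{CR^{1/3}}\delta\quad\mbox{and}\quad M(9R)\le Ce^{CR^{1/3}} .
$$
Hadamard's three circles theorem, which says that $\log M(r)$ is convex in $\log r$, gives
$$
M(3R)^2\le M(R)M(9R)\le Ce^{CR^{1/3}}\delta .
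$$
The disc $|s-2R|\le3R$ contains $[-iR,iR]$. By \eqref{D-below}, the integral to be estimated is therefore at most $CR^5M(3R)^2$, and the factor $R^5$ is absorbed in the exponential.
\end{proof}

High frequencies are handled by regularity.

\begin{lemma}\label{lem-high}
For $R\ge1$ and $g\in H^1_0(0,L)$, we have
$$
\int_{|\tau|>R}|F_g(i\tau)|^2\,d\tau\le CR^{-2/3}\|g'\|^2 .
$$
\end{lemma}

\begin{proof}
Consider the linear map $g\mapsto F_g(i\,\cdot)$ with values in $L^2(\{|\tau|>R\})$. By \eqref{Plancherel}, its norm on $L^2(0,L)$ is at most $\sqrt{2\pi}$. If $g\in H^3_0(0,L)$, then $i\tau F_g(i\tau)=F_{Ag}(i\tau)$ by \eqref{Green} and \eqref{D-below}. Applying \eqref{Plancherel} to $Ag$, we see that its norm on $H^3_0(0,L)$ is at most $C/R$. Since $H^1_0(0,L)=[H^3_0(0,L),L^2(0,L)]_{2/3}$, see \cite[Chapter 1, Theorem 11.6]{LM}, its norm on $H^1_0(0,L)$ is at most $CR^{-1/3}$ by interpolation.
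\end{proof}

\begin{proposition}\label{pro-obs}
Let $L\notin\cN$. For $T>0$ and $f\in L^2(0,L)$, we have
$$
\|f\|\le Ce^{C/T^{1/2}}\|a_f\|_{L^2(0,T)} .
$$
\end{proposition}

\begin{proof}
We may assume that $T\le1$ and $\|f\|=1$. Set $\eps=\|a_f\|_{L^2(0,T)}\le1$. By \eqref{WP}, $\int_0^{T/2}\|\partial_xS(t)f\|^2\,dt\le C$. Hence there is $t_0\in(0,T/2)$ such that $g=S(t_0)f$ belongs to $H^1_0(0,L)$ and $\|g'\|^2\le C/T$. By \eqref{energy} and since $a_g=a_f(t_0+\cdot)$,
$$
1-\eps\le\|g\|^2\le1\quad\mbox{and}\quad\|a_g\|_{L^2(0,T/2)}\le\eps .
$$
Combining \eqref{Plancherel}, Lemma \ref{lem-high}, and Lemma \ref{lem-low} with the time $T/2$, we find $C_0\ge1$ depending only on $L$ such that
$$
1-\eps\le\frac{C_0}{TR^{2/3}}+C_0e^{C_0R^{1/3}}\big(e^{-RT/2}+\eps\big)\quad\mbox{for all } R\ge1 .
$$
The choice $R=m^3T^{-3/2}$, with $m\ge1$, gives
$$
1\le\frac{C_0}{m^2}+C_0e^{(C_0m-m^3/2)/T^{1/2}}+\big(1+C_0e^{C_0m/T^{1/2}}\big)\eps .
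$$
Fix $m$, depending only on $C_0$, so that the first two terms on the right are at most $1/4$ for all $T\le1$. The last term is then at least $1/2$, which is the desired inequality.
\end{proof}

\subsection{An estimate from Taylor's formula}

In this subsection, $L>0$ is arbitrary.

\begin{proposition}\label{pro-Taylor}
Let $\varphi\in L^2(0,L)$ with $\|\varphi\|=1$. There are $c,C>0$ and $T_*\in(0,1]$, depending only on $L$ and $\varphi$, such that, for $0<T<T_*$, $\eps>0$, and $u\in L^2(0,T)$, the solution of \eqref{sys-L} with $y_0=\eps\varphi$ satisfies
\be\label{Taylor}
\eps\le Ce^{-c/T^{1/2}}\|u\|_{L^2(0,T)}+Ce^{c/T^{1/2}}\|y(T,\cdot)\| .
\ee
\end{proposition}

\begin{proof}
Choose a compact interval $I\subset(0,L)$ with $\int_I\varphi\,dx\neq0$, and let $d$ be its distance to $\{0,L\}$. Fix an even function $\rho\in C_c^\infty(-d,d)$ with $\rho\ge0$ and $\int\rho=1$. For $n\ge1$, set
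$$
\rho_n(x)=n\rho(nx)\quad\mbox{and}\quad\chi_n=\mathbf 1_I*\underbrace{\rho_n*\dots*\rho_n}_{n\text{ factors}}\in C_c^\infty(0,L).
$$
The convolution of the $n$ factors is a probability density with mean $0$ and variance at most $d^2/n$. Hence $\chi_n\to\mathbf 1_I$ in $L^2(\mR)$, and there are $\gamma>0$ and $n_0\ge1$ such that $|\int_0^L\varphi\chi_n\,dx|\ge\gamma$ for $n\ge n_0$. With $B=\|\rho'''\|_{L^1}+\|\rho'\|_{L^1}$, we have $\|P\rho_n\|_{L^1}\le Bn^3$. Letting $P$ act once on each of $k$ factors, we obtain
$$
\|P^k\chi_n\|\le\sqrt L\,(Bn^3)^k\quad\mbox{for }0\le k\le n .
$$

Let $G(t)=\int_0^Ly(t,x)\chi_n(x)\,dx$. Since $\chi_n$ has compact support, the equation shows that $G$ is smooth on $[0,T]$, with $G^{(k)}(t)=\int_0^Ly(t,x)P^k\chi_n(x)\,dx$. Taylor's formula at $t=T$ and the inequality $n!\ge(n/e)^n$ give, for $n\ge n_0$,
\begin{align*}
\gamma\eps\le|G(0)|&\le\sum_{k=0}^{n-1}\frac{T^k}{k!}|G^{(k)}(T)|+\frac{T^n}{n!}\max_{[0,T]}|G^{(n)}|\\
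&\le\sqrt L\,e^{BTn^3}\|y(T,\cdot)\|+\sqrt L\,(eBTn^2)^n\|y\|_{X_T}.
\end{align*}
Let $c=1/(e\sqrt B)$ and let $n$ be the integer part of $c/T^{1/2}$. Then $n\ge n_0$ for small $T$, and $BTn^2\le e^{-2}$. Using \eqref{WP} with $T_0=1$, we arrive at
$$
\gamma\eps\le Ce^n\|y(T,\cdot)\|+Ce^{-n}\big(\eps+\|u\|_{L^2(0,T)}\big).
$$
For small $T$, the term $Ce^{-n}\eps$ is absorbed on the left, and \eqref{Taylor} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm-L}}\mbox{}

\smallskip
\noindent\emph{Step 1: Assertion a).} We use the usual duality argument. Let $\Lambda_Tu=y(T,\cdot)$, where $y$ solves \eqref{sys-L} with $y_0=0$. The function $\Phi(t,x)=(S(T-t)f)(L-x)$ satisfies $\Phi_t+P\Phi=0$ and $\Phi(\cdot,0)=\Phi(\cdot,L)=\Phi_x(\cdot,0)=0$. Testing \eqref{sys-L} against $\Phi$, first for regular data and then by density, we get
$$
\int_0^L(\Lambda_Tu)(x)f(L-x)\,dx=-\int_0^Tu(t)a_f(T-t)\,dt\quad\mbox{for } f\in L^2(0,L).
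$$
Proposition \ref{pro-obs} thus says that $\|g\|\le Ce^{C/T^{1/2}}\|\Lambda_T^*g\|_{L^2(0,T)}$ for all $g\in L^2(0,L)$. It follows that $\cL_T=\Lambda_T^*(\Lambda_T\Lambda_T^*)^{-1}$ is well defined, and that
\be\label{right-inverse}
\Lambda_T\cL_Tg=g\quad\mbox{and}\quad\|\cL_Tg\|_{L^2(0,T)}\le Ce^{C/T^{1/2}}\|g\|\quad\mbox{for } g\in L^2(0,L).
\ee
The operator $\cL_T$ maps real functions to real functions. The control $u=-\cL_TS(T)y_0$ has the required properties.

\smallskip
\noindent\emph{Step 2: Assertion b).} This is \eqref{Taylor} with $y(T,\cdot)=0$.\qed

\begin{remark}
The constants in Assertion a) depend on the constant in Lemma \ref{lem-Rosier}, which Rosier's argument does not make explicit. We do not study their behavior as $L$ approaches $\cN$; for this question, see \cite{KX,Nguyen,NX}.
\end{remark}

\section{Fast controls for the nonlinear system - Proof of Theorem \ref{thm-NL}}\label{sect-NL}

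As in \cite{Rosier,Nguyen}, the nonlinear term is treated as a perturbation.

\smallskip
\noindent\emph{Step 1: Assertion a).} Given $z\in X_T$, let $w\in X_T$ be the solution in Lemma \ref{lem-WP} with initial datum $y_0$, control $0$, and source $-zz_x$. Set $u_z=-\cL_Tw(T,\cdot)$, and let $\cG(z)\in X_T$ be the solution with initial datum $y_0$, control $u_z$, and source $-zz_x$. Then $\cG(z)$ vanishes at time $T$. By \eqref{WP}, \eqref{bilinear}, and \eqref{right-inverse}, there is $C$ depending only on $L$ and $T_0$ such that, with $\kappa=Ce^{C/T^{1/2}}$,
\begin{gather*}
\|\cG(z)\|_{X_T}+\|u_z\|_{L^2(0,T)}\le\kappa\big(\|y_0\|+\|z\|_{X_T}^2\big),\\
\|\cG(z)-\cG(\tilde z)\|_{X_T}\le\kappa\big(\|z\|_{X_T}+\|\tilde z\|_{X_T}\big)\|z-\tilde z\|_{X_T}.
\end{gather*}
Let $\|y_0\|\le\eps_0(T):=1/(8\kappa^2)$ and $r=2\kappa\|y_0\|$, so that $\kappa r\le1/4$. Then $\cG$ maps the closed ball $\{\|z\|_{X_T}\le r\}$ into itself, with Lipschitz constant at most $1/2$. Its fixed point $y$ is the solution of \eqref{sys-NL} with the control $u_y$. It vanishes at time $T$, and $\|u_y\|_{L^2(0,T)}\le r=2\kappa\|y_0\|$.

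\smallskip
\noindent\emph{Step 2: Assertion b).} Let $c$ and $T_*$ be given by Proposition \ref{pro-Taylor}, and let $0<T<T_*$. Set $\eps_1(T)=\sigma e^{-2c/T^{1/2}}$, where $0<\sigma\le\eta/2$ and $\eta$ is given by Lemma \ref{lem-NL} with $T_0=1$. Let $\eps$ and $u$ be as in the statement. Denote by $y$ and $\tilde y$ the solutions of \eqref{sys-NL} and \eqref{sys-L} with the datum $\eps\varphi$ and the control $u$. The difference $y-\tilde y$ has zero data and source $-yy_x$, and $y(T,\cdot)=0$. By \eqref{WP}, \eqref{bilinear}, and Lemma \ref{lem-NL},
$$
\|\tilde y(T,\cdot)\|\le C\|y\|_{X_T}^2\le C\big(\eps+\|u\|_{L^2(0,T)}\big)^2\le C\eps_1(T)\big(\eps+\|u\|_{L^2(0,T)}\big).
$$
Applying \eqref{Taylor} to $\tilde y$, we obtain
$$
\eps\le Ce^{-c/T^{1/2}}\|u\|_{L^2(0,T)}+C\sigma e^{-c/T^{1/2}}\big(\eps+\|u\|_{L^2(0,T)}\big),
$$
with $C$ depending only on $L$ and $\varphi$. If $\sigma$ is chosen so that $C\sigma\le1/2$, then $\eps\le(2C+1)e^{-c/T^{1/2}}\|u\|_{L^2(0,T)}$, which is Assertion b).\qed

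\end{document}
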